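# The Error Exponent of Optimal Linear Feature Selection Is Not Computable for Three Normal Populations

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A sample of $N$ independent $n$ dimensional observations is drawn from one of $m$ known normal populations, and is to be classified from $kN$ linear features of the whole sample. With the best features, the probability of misclassification is $e^{-EN+o(N)}$. For two populations $E$ is given by an explicit formula.

We prove that for three populations no algorithm computes $E$, even if the means are zero and the covariance matrices are rational and well conditioned. For each rational ratio $k/n$ in $(0,1)$, there is one fixed dimension in which $E$ cannot be computed to prescribed accuracy. If the dimension is unrestricted, $E$ cannot be computed even to within a certain constant relative error. The proofs express an arbitrary problem of maximizing the trace of a matrix polynomial as a three population feature selection problem, and then apply the theorem MIP\* = RE.

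## 1. Introduction

Consider normal populations $\pi_1,\dots,\pi_m$ in $R^n$ with positive a priori probabilities $\alpha_i$, means $\mu_i$ and nonsingular covariance matrices $\Sigma_i$. A sample of $N$ independent observations from $\pi_i$, such as $N$ pixels from one field, is a normal vector in $R^{nN}$ with covariance matrix $\Sigma_i\otimes I_N$. Fix $1\le k<n$. For a $kN\times nN$ matrix $B$ of rank $kN$, write $p_i(y,B)$ for the density of the image of the sample under $B$. The Bayes rule based on this image errs with probability

$$g(B)=1-\int\max_i\alpha_ip_i(y,B)\,dy .$$

We study

$$g_N=\min_B g(B),\qquad E=\lim_{N\to\infty}-\frac1N\log g_N .$$

Thus $E$ is the best error exponent obtainable with $k$ linear features per observation. A feature may combine several observations.

Peters [1] extended the formula for the differential of $g$ from two populations to any number, and this local theory was developed further in [2], [3]. It locates stationary points but does not give the minimum. For two populations with a common mean, the best features are generalized eigenvectors [4]. Recent work treats the divergence of two general populations [5], and optimizes numerically when there are more [6]. We ask whether the minimum itself can be carried from two populations to several, at least to first order in the exponent. For two populations the answer follows from classical arguments. Put

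$$\phi_s(\lambda)=\tfrac12\log\frac{1-s+s\lambda}{\lambda^s},\qquad 0\le s\le1 .$$

**Theorem 1:** The limit $E$ exists and does not depend on the $\alpha_i$. Suppose $m=2$, let $\mu=\mu_2-\mu_1$, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $\Sigma_1^{-1}\Sigma_2$. Then

$$E=\max_{0\le s\le1}\Big\{\frac{s(1-s)}2\,\mu^T[(1-s)\Sigma_1+s\Sigma_2]^{-1}\mu+\max_{|S|=k}\sum_{l\in S}\phi_s(\lambda_l)\Big\}.\tag{1}$$

For general $m$, if $E_*$ is the least value of (1) over pairs of populations, then $E_*/\binom m2\le E\le E_*$.

For three populations, then, $E$ is easily found within a factor of 3. Our main result is that no computable analogue of (1) exists. Fix a rational $\rho\in(0,1)$. By an *instance* we mean three populations with zero means and rational covariance matrices whose eigenvalues lie in $[1/2,2]$, where $k=\rho n$ is an integer. Every instance has $E\le n$, by Theorem 1.

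**Theorem 2:** There are a constant $c>0$ and an integer $n_0$, depending only on $\rho$, with the following properties.

(a) No algorithm, given an instance of arbitrary dimension $n$, always returns a number within $cn$ of $E$. In particular, none computes $E$ with relative error at most $c$.

(b) No algorithm, given an instance of dimension $n_0$ and a rational $\varepsilon>0$, always returns a number within $\varepsilon$ of $E$.

The theorem concerns the limit. For each fixed $N$, the number $g_N$ can be approximated by exhaustive search. We have not tried to optimize $c$ or $n_0$.

The source of undecidability is the theorem of Ji, Natarajan, Vidick, Wright and Yuen [7] on games with entangled players. Goldbring and Hart [8] deduced from it that optimization problems involving traces of matrices of unbounded order are not computable. The principal new step here is Theorem 3, which realizes every polynomial trace problem with three normal populations. Sections 4 and 5 supply the uniformity needed for (a) and (b). Undecidable problems are known elsewhere in information theory, for example in network coding [9], but we know of no earlier one in normal discrimination.

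## 2. The Exponent of the Probability of Error

Define

$$C_{ij}(B,s)=-\log\int p_i(y,B)^s\,p_j(y,B)^{1-s}\,dy,$$

$$C(B)=\min_{i<j}\ \max_{0\le s\le1}C_{ij}(B,s),\qquad c_N=\max_BC(B).$$

Both $g$ and $C$ depend only on the row space of $B$, so we may take the rows orthonormal. In coordinates where $p_i$ is standard normal and $p_j$ has mean $b$ and covariance matrix $\operatorname{diag}(\nu_l)$, integration gives

$$C_{ij}(B,s)=\sum_l\phi_s(\nu_l)+\frac{s(1-s)}2\sum_l\frac{b_l^2}{1-s+s\nu_l}.\tag{2}$$

We shall also use

$$\phi_s(1)=0,\qquad \phi_s'(\lambda)=\frac{s(1-s)(\lambda-1)}{2\lambda(1-s+s\lambda)}.\tag{3}$$

The next lemma is the usual Chernoff estimate [10], [11], made uniform in $B$.

**Lemma 1:** For fixed populations, $-\log g(B)=C(B)+O(\sqrt N)$ uniformly in $B$. Moreover $E$ exists and equals $\sup_N c_N/N$.

*Proof:* The number $g(B)$ lies between the maximum and the sum, over $i<j$, of the integrals $\int\min(\alpha_ip_i,\alpha_jp_j)$. Hence $g(B)\le\binom m2e^{-C(B)}$.

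In (2), the $\nu_l$ lie between the extreme eigenvalues of $\Sigma_i^{-1}\Sigma_j$, and $\sum b_l^2=O(N)$. Thus $C_{ij}$ and its second derivative in $s$ are $O(N)$, uniformly in $B$ and $s$.

Choose $i,j,s$ attaining $C(B)$. We may take $0<s<1$, because $C_{ij}$ is nonnegative and vanishes at both endpoints. Under the density $e^{C(B)}p_i^sp_j^{1-s}$, the function $\ell=\log(p_i/p_j)$ has mean $-\partial_sC_{ij}=0$ and variance $-\partial_s^2C_{ij}=O(N)$. Since

$$\min(p_i,p_j)\ge p_i^sp_j^{1-s}e^{-|\ell|},$$

Jensen's inequality gives $g(B)\ge(\min_i\alpha_i)\,e^{-C(B)-O(\sqrt N)}$.

Finally, $C_{ij}(B,s)$ is nonnegative and additive over independent groups of features. Therefore $c_{N+1}\ge c_N$ and $c_{jN}\ge jc_N$, and the bounded sequence $c_N/N$ converges to its supremum. ∎

*Proof of Theorem 1:* The first assertion follows from Lemma 1.

Let $m=2$. By eigenvalue interlacing, the $\nu_l\ne1$ can be matched one to one with eigenvalues of $\Sigma_1^{-1}\Sigma_2\otimes I_N$ that lie on the same side of 1 and at least as far from it. By (3), the first term of (2) is at most $N$ times the last term of (1). By the Schwarz inequality, the second term of (2) is at most $N$ times the first term of (1).

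For the reverse inequality, combine the $N$ observations by an orthogonal matrix whose first row is constant. The resulting vectors are independent. The first has mean $\sqrt N\mu_i$, and the others have mean zero. Retain the whole first vector, together with the $k$ eigenvector features selected in (1) from each of $N-n$ others. This uses at most $kN$ features and attains (1) in the limit.

For general $m$, Lemma 1 gives $E\le E_*$. To obtain the lower bound, divide the sample into $\binom m2$ nearly equal groups and use in each group the best features for one pair. ∎

## 3. Representing Trace Problems by Three Populations

Matrices are real unless otherwise stated. Let $\tau$ denote the trace divided by the order, let $\|X\|$ be the operator norm, and put

$$\|X\|_2=\tau(X^TX)^{1/2},\qquad \|X\|_1=\tau\big((X^TX)^{1/2}\big).$$

A *contraction* has $\|X\|\le1$. A *reflection* is symmetric and orthogonal, and a *projection* is symmetric and idempotent. A given coefficient matrix $W$ is always identified with $W\otimes I_N$.

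A *trace problem of size $L$ and order $d$* consists of rational $d\times d$ contractions $W_1,\dots,W_L$ and a polynomial $\Theta$ of degree at most $L$ in the noncommuting letters $X_l,X_l^T,W_l,W_l^T$, $1\le l\le L$. The coefficients of $\Theta$ are rational, and their absolute values have sum at most 1. The *value* of the problem is

$$v=\sup\tau(\Theta),$$

taken over all $N$ and all contractions $X_1,\dots,X_L$ of order $dN$.

**Theorem 3:** There is an integer $r=r(L,\rho)$, and for each rational $\varepsilon>0$ a rational $a=a(L,\rho,\varepsilon)>0$, such that the following holds. From $\varepsilon$ and a trace problem of size $L$ and order $d$, one can compute $a$, a rational $b$, and an instance of dimension $n=rd$ for which

$$|aE/n-b-v|\le4\varepsilon .$$

Note that $r$ does not depend on $\varepsilon$, and $a$ does not depend on $d$. The first fact will give Theorem 2(b), and the second Theorem 2(a).

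The proof passes through three lemmas. Throughout this section, $K$ and the constants in $O(\cdot)$ have computable bounds depending only on $L,\rho,\varepsilon$. They do not depend on $d$, on $N$, or on the parameter being chosen in the step at hand. We repeatedly use

$$K\Delta-\Lambda\Delta^2\le K^2/(4\Lambda).\tag{4}$$

**Lemma 2:** There are integers $r_1,J$, depending only on $L$, for which one can compute a function

$$Q_0(T)=\gamma_0+\tau(H_0T)+\sum_{l=1}^J\sigma_l\,\tau(TM_lTM_l^T)$$

whose supremum over all $N$ and all reflections $T$ of order $r_1dN$ lies in $[v,v+\varepsilon]$. Here $\sigma_l=\pm1$, $\gamma_0$ is rational, and $H_0=H_0^T$ and the $M_l$ are rational matrices of order $r_1d$ and norm $O(1)$.

*Proof:* Write $\Theta=\sum\theta_ww$, a sum over words. For each word $w$ of length between 2 and $L$, introduce an unknown contraction $Z_w$. For a shorter word, let $Z_w$ be the word itself. The intended relations are $Z_wZ_x=Z_{wx}$, where $x$ is a letter.

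Suppose that these relations hold. Each unknown $X_l$ or $Z_w$, being a contraction, is a corner of an orthogonal matrix with $2\times2$ blocks. For each relation, the matrix

$$\begin{pmatrix}Z_w/2&I/2&G_1&0\\ Z_x^T/2&-Z_{wx}^T/2&0&G_2\end{pmatrix}\tag{5}$$

has orthonormal rows for suitable positive square roots $G_1,G_2$. It therefore extends to an orthogonal matrix with $4\times4$ blocks. Take the direct sum of the reflections $\begin{pmatrix}0&V\\V^T&0\end{pmatrix}$ over all these orthogonal matrices $V$. This is a reflection with $r_1\times r_1$ blocks, arranged in a pattern that depends only on $L$.

Now let $T$ be any reflection with that many blocks. Read the unknowns from their designated corners; they are contractions. For each relation, the pattern prescribes every entry in two block rows of $T$, except those occupied by $G_1$ and $G_2$. Let $\Delta^2$ be the sum of the squared $\|\cdot\|_2$ distances between these entries and their prescribed values.

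Distinct block rows of $T$ are orthogonal, so (5) gives $\|Z_wZ_x-Z_{wx}\|_2\le K\Delta$. By induction on the length of $w$, each $Z_w$ is within $K\Delta$ of the word $w$. Hence $\sum\theta_w\tau(Z_w)\le v+K\Delta$. By (4), for a large integer $\Lambda$ the function

$$Q_0(T)=\sum_w\theta_w\tau(Z_w)-\Lambda\Delta^2$$

has its supremum in $[v,v+\varepsilon]$.

The quadratic part of $Q_0$ is a sum of terms $\tau(TMTM'^T)$, whose number depends only on $L$. Each term is a symmetric bilinear form in $M,M'$, so polarization gives the stated expression. ∎

**Lemma 3:** There is an integer $r_2=r_2(L,\rho)$, with $\rho r_2$ an integer, for which one can compute a rational $\gamma$ and rational symmetric matrices $H,W$ of norm $O(1)$ as follows. Both have $r_2\times r_2$ blocks of order $r_1d$. The matrix $H$ is block diagonal, and the diagonal blocks of $W$ vanish. Put

$$Q(T)=\tau(HT)-\tfrac14\|TW+WT\|_2^2 .$$

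Then $r_2Q(T)+\gamma\le v+2\varepsilon$ for every $N$ and every block diagonal reflection $T$. Some such $T$ satisfies $\tau(T)=2\rho-1$ and $r_2Q(T)+\gamma\ge v-\varepsilon$.

*Proof:* If $T$ has diagonal blocks $T_i$, then

$$r_2Q(T)=\sum_i\tau(H_{ii}T_i)-\tfrac12\sum_{i<j}\|T_iW_{ij}+W_{ij}T_j\|_2^2,$$

and

$$\tfrac12\|T_iM+MT_j\|_2^2=\|M\|_2^2+\tau(T_iMT_jM^T).$$

Choose $r_2$ so that $\rho r_2$ and $(1-\rho)r_2$ are integers at least $2J+1$. Give $4J+2$ of the blocks the labels $(l,\pm)$, $0\le l\le2J$, and call the others idle. Let $H$ equal $H_0$ on the block $(0,+)$ and vanish elsewhere. Define $W$ by symmetry and the following rules, all its other blocks being zero.

- The block from $(l,+)$ to $(J+l,-\sigma_l)$ is $M_l$, for $1\le l\le J$.
- The blocks from $(0,+)$ to each $(l,-)$, and from $(0,-)$ to each $(l,+)$, are $\Lambda I$.

Put $\gamma=\gamma_0+\sum\|M_l\|_2^2$. Let $\Delta^2$ be the sum of $\|T_i+T_j\|_2^2$ over the pairs in the second rule. Each $T_{(l,\pm)}$ is within $2\Delta$ of $\pm T_{(0,+)}$, so

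$$r_2Q(T)+\gamma\le Q_0(T_{(0,+)})+K\Delta-\tfrac12\Lambda^2\Delta^2 .$$

By (4), a large integer $\Lambda$ gives the upper bound.

Conversely, choose $T_0$ with $Q_0(T_0)\ge v-\varepsilon$, and set $T_{(l,\pm)}=\pm T_0$. Put $I$ on $\rho r_2-(2J+1)$ of the idle blocks and $-I$ on the rest. Then $\tau(T)=2\rho-1$ and $r_2Q(T)+\gamma=Q_0(T_0)$. ∎

The next step removes the block restriction and leaves only two coefficient matrices. It is a second order perturbation argument, in the spirit of the gadgets of [12].

**Lemma 4:** Let $n=2r_1r_2d$. One can compute rational symmetric $n\times n$ matrices $A,F$ of norm $O(1)$, and rationals $a_1=a_1(L,\rho,\varepsilon)>0$ and $b_1$, such that

$$\Phi(P)=\tau(PAPA)+2\tau(PF)$$

satisfies $a_1\Phi(P)-b_1\le v+3\varepsilon$ for every $N$ and every projection $P$ of order $nN$. Some such $P$ satisfies

$$\tau(P)=\rho,\qquad\tau(PA)=0,\qquad a_1\Phi(P)-b_1\ge v-2\varepsilon .\tag{6}$$

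*Proof:* Replace $H,W$ by $H\oplus H$ and $W\oplus W$. Label the blocks of the first copy $1,\dots,r_2$ and the corresponding blocks of the second $-1,\dots,-r_2$. The new $Q$ is the average of two copies of the old one, so the bounds of Lemma 3 persist.

Let $A$ be block diagonal, equal to $jI$ on block $j$. Define the symmetric matrix $G$ by $G_{jj}=0$ and $G_{ij}=W_{ij}/|i-j|$. With $[A,Y]=AY-YA$, put

$$\langle Y,Y'\rangle_A=\tau([A,Y]^T[A,Y']),\qquad |Y|_A^2=\langle Y,Y\rangle_A .$$

For a small rational $t>0$ and an arbitrary reflection $S$, let

$$\Psi(S)=t^2\tau(HS)-|S-tG|_A^2 .$$

If $T$ is a block diagonal reflection, write $Y_\pm=(Y\pm TYT)/2$. Since $T$ commutes with $A$, this decomposition is orthogonal for $\langle\,,\rangle_A$. Also

$$|G_+|_A=\tfrac12|TG+GT|_A=\tfrac12\|TW+WT\|_2 .\tag{7}$$

Given $S$, write $S=D+Y$, where $D$ is its block diagonal part. Then $\|D\|\le1$, $\|Y\|\le2$, and

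$$u:=\tau(I-D^2)=\|Y\|_2^2\le|Y|_A^2 .$$

Let $T=\operatorname{sign}D$, with $\operatorname{sign}0=1$. We have $\|T-D\|_1=\tau(I-|D|)\le u$. The equation $S^2=I$ gives $DY+YD=I-D^2-Y^2$, and therefore $\|TY+YT\|_1\le6u$. Thus $\|Y_+\|_1\le3u$, and

$$\langle Y,G_+\rangle_A=\langle Y_+,G\rangle_A=O(u),\qquad \tau(HS)=\tau(HT)+O(u).$$

Expanding $|Y-tG|_A^2$ and using (7), we obtain, for small $t$,

$$\begin{aligned}\Psi(S)&\le t^2Q(T)-(1-Kt)|Y|_A^2+2t\,|Y|_A|G_-|_A-t^2|G_-|_A^2\\&\le t^2Q(T)+O(t^3).\end{aligned}\tag{8}$$

Conversely, let $T$ consist of two copies of the reflection supplied by Lemma 3. The matrix $Z=tG_-T/2$ is skew symmetric, so $S=e^ZTe^{-Z}$ is a reflection with the same trace as $T$. In operator norm, $S=T+tG_-+O(t^2)$. By (7),

$$\Psi(S)=t^2Q(T)+O(t^3).\tag{9}$$

This $S$ is the direct sum of two equal matrices, while $A$ has opposite signs on the two copies. Hence $P=(I+S)/2$ satisfies $\tau(P)=\rho$ and $\tau(PA)=0$.

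Finally, for any reflection $S=2P-I$,

$$-|S|_A^2=8\tau(PAPA)-8\tau(PA^2),$$

and the other terms of $\Psi$ are affine in $P$. So $\Psi=8\Phi+\gamma_1$ for a rational $\gamma_1$ and a rational symmetric $F$ of norm $O(1)$. Define $a_1,b_1$ by $a_1\Phi-b_1=r_2\Psi/t^2+\gamma$, so that $a_1=8r_2/t^2$. For small enough $t$, the lemma follows from (8), (9) and Lemma 3. ∎

*Proof of Theorem 3:* Put $r=2r_1r_2$. For a small rational $\eta>0$, let $\delta=\eta^3$ and

$$D_1=\eta A,\qquad D_2=I+\eta^2F,\qquad D_3=-D_2,\qquad \Sigma_i=I+\delta D_i .$$

For small $\eta$ this is an instance, and $\|D_i\|\le2$. If $B$ has orthonormal rows, then $P=B^TB$ is a projection with $\tau(P)=\rho$, and every such projection arises in this way. Put $d_{ij}=\|P(D_i-D_j)P\|_2^2$.

Each $B\Sigma_iB^T$ equals $I+O(\delta)$. The eigenvalues in (2) therefore satisfy

$$\nu_l=1+O(\delta),\qquad \sum_l(\nu_l-1)^2=(1+O(\delta))\,\delta^2nN\,d_{ij}.$$

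By (3), $\phi_s(\nu_l)=(1+O(\delta))\,s(1-s)(\nu_l-1)^2/4$. Lemma 1 now gives

$$\frac{16E}{\delta^2n}=\sup_{N}\ \max_{\tau(P)=\rho}\ \min(d_{12},d_{13},d_{23})+O(\delta).\tag{10}$$

Direct expansion shows that

$$\tfrac12(d_{12}+d_{13})=\rho+\eta^2\Phi(P)+O(\eta^4),$$

$$d_{13}-d_{12}=4\eta\,\tau(PA)+O(\eta^3),\qquad d_{23}=4\rho+O(\eta^2).$$

The minimum in (10) is thus always at most $\rho+\eta^2\Phi(P)+O(\eta^4)$. For the projection in (6), it equals $\rho+\eta^2\Phi(P)+O(\eta^3)$. Set

$$a=\frac{16a_1}{\delta^2\eta^2},\qquad b=\frac{a_1\rho}{\eta^2}+b_1 .$$

By Lemma 4, $|aE/n-b-v|\le3\varepsilon+O(\eta)$. A sufficiently small $\eta$, depending only on $L,\rho,\varepsilon$, completes the proof. ∎

## 4. The Case of Unrestricted Dimension

A *game* consists of a finite answer set $\mathcal A$, a rational probability distribution on finitely many pairs $e=(x,y)$ of questions, and a winning set $\mathcal W_e\subset\mathcal A^2$ for each pair. We list only pairs of positive probability. We use the following form of MIP\* = RE.

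**Theorem** ([7, Section 12]): From a Turing machine $\mathcal M$ one can compute a game with these properties.

(i) If $\mathcal M$ halts, there are Hermitian projections $A^x_a$ on some $\mathbb C^N$, with $\sum_aA^x_a=I$, such that for each pair $e=(x,y)$ the matrices $A^x_a$ and $A^y_b$ commute, and $A^x_aA^y_b=0$ unless $(a,b)\in\mathcal W_e$.

(ii) If $\mathcal M$ does not halt, then all positive semidefinite matrices $A^x_a$, of any common order, with $\sum_aA^x_a\le I$ satisfy

$$\mathbb E_e\sum_{(a,b)\in\mathcal W_e}\tau(A^x_aA^y_b)\le\tfrac12 .$$

Part (i) is the perfect projective, consistent and commuting strategy of [7], restricted to the support of its state. Part (ii) is the bound on the entangled value, applied to a maximally entangled state. We may assume that no $\mathcal W_e$ is empty. Otherwise $\mathcal M$ visibly does not halt, and we substitute a fixed game that satisfies (ii) and has no empty winning set.

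We first remove the dependence on the number of answers by means of Håstad's long code test [13]. That test has been analyzed for entangled players in [14]; the weak form we need has a short proof.

**Lemma 5:** From $\mathcal M$ one can compute a form

$$\Gamma(U_0,\dots,U_{q-1})=\sum_jw_j\sigma_j\,\tau(U_{a_j}U_{b_j}U_{c_j}),$$

with $\sigma_j=\pm1$ and positive rational weights $w_j$ of sum 1, as follows. If $\mathcal M$ halts, then $\Gamma=1/2$ for some reflections $U_i$. If it does not halt, then $\Gamma\le15/32$ for all symmetric contractions $U_i$.

*Proof:* Introduce an unknown $U_x(f)$ for each question $x$ and each $f:\mathcal A\to\{\pm1\}$. Introduce an unknown $U_e(h)$ for each pair $e$ and each $h:\mathcal W_e\to\{\pm1\}$. For either kind, put $V(f)=(U(f)-U(-f))/2$.

Draw $e$, and then one of its two questions $z$ with equal probabilities. Let $\kappa:\mathcal W_e\to\mathcal A$ select the answer to $z$. Draw $f$ and $h$ uniformly, and draw $\nu:\mathcal W_e\to\{\pm1\}$ with independent values of mean $1/2$. Define

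$$\Gamma=\mathbb E\ \tau\big(V_z(f)\,V_e(h)\,V_e(h\cdot\nu\cdot(f\circ\kappa))\big).$$

When expanded in the $U$'s, this has the required form.

If $\mathcal M$ halts, take

$$U_x(f)=\sum_af(a)A^x_a,\qquad U_e(h)=\sum_{(a,b)\in\mathcal W_e}h(a,b)A^x_aA^y_b .$$

The product inside $\tau$ is then $U_e(\nu)$, so $\Gamma=1/2$. Regarded as operators on $R^{2N}$, these matrices are reflections and give the same value.

Now take arbitrary symmetric contractions. For a subset $S$ of the domain of $f$, put $\hat V(S)=\mathbb E_f\,V(f)\prod_{a\in S}f(a)$. Then $\sum_S\hat V(S)^2\le I$, and $\hat V(S)=0$ when $|S|$ is even. Given $e$ and $z$, the expectation defining $\Gamma$ equals

$$\sum_{S\subset\mathcal W_e}2^{-|S|}\,\tau\big(Z_S\hat V_e(S)^2\big),\qquad Z_S=\mathbb E_f\,V_z(f)\prod_{c\in S}f(\kappa(c)),$$

and each $Z_S$ is a symmetric contraction.

Fix $e=(x,y)$, and write $X_a=\hat V_x(\{a\})$, $Y_b=\hat V_y(\{b\})$ and $G_{ab}=\hat V_e(\{(a,b)\})^2$. Put

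$$t=\tfrac12\sum_{\mathcal W_e}\tau\big(G_{ab}(X_a+Y_b)\big),\qquad u=\sum_{\mathcal W_e}\tau(G_{ab})\le1 .$$

Separating the sets $S$ with one element, we see that the expectation $\Gamma_e$ given $e$ satisfies

$$\Gamma_e\le t/2+(1-u)/8 .\tag{11}$$

For symmetric contractions $X,Y$ and $0\le G\le I$, we claim that

$$\tau(X^2Y^2)\ge\|XYG^{1/2}\|_2^2\ge2\tau(GXY)-\tau(G)\ge4\tau(G(X+Y))-7\tau(G).\tag{12}$$

Only the last step needs comment. We have $XY=X+Y-I+(I-X)(I-Y)$. The Schwarz inequality, together with $(I-X)^2\le2(I-X)$ and the same bound for $Y$, gives

$$\tau\big(G(I-X)(I-Y)\big)\ge-\tau\big(G(2I-X-Y)\big).$$

This proves (12). From (11) and (12),

$$\sum_{\mathcal W_e}\tau(X_a^2Y_b^2)\ge8t-7u\ge16\Gamma_e-2-5u\ge16\Gamma_e-7 .$$

If $\mathcal M$ does not halt, average over $e$ and apply (ii) to $A^x_a=\hat V_x(\{a\})^2$. The result is $16\Gamma-7\le1/2$. ∎

*Proof of Theorem 2(a):* We convert $\Gamma$ into a trace problem whose size does not depend on $\mathcal M$. A bounded number of permutations will enforce a block structure, as in the construction of quantum expanders from groups [15].

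The group $SL_3(\mathbb Z)$ is generated by its six elementary matrices and has Kazhdan's property (T) [16]. Hence there is an absolute constant $K_0$ with the following property. In every orthogonal representation, the distance from a vector $\xi$ to the invariant subspace is at most $K_0(\sum_s\|s\xi-\xi\|^2)^{1/2}$, where $s$ runs over the six generators.

Discard any unknown that does not occur in $\Gamma$. Associate with each $U_i$ the projective plane $\Omega_i$ over a field of prime order, using distinct primes. Let $\Omega$ be the disjoint union of the $\Omega_i$, and let $d=|\Omega|$. For each $j$, choose $t_j$ ordered triples in $\Omega_{a_j}\times\Omega_{b_j}\times\Omega_{c_j}$, no point being used twice. With $\theta=1/1000$, we require

$$q/d\le\theta^2,\qquad\sum_j|3t_j/d-w_j|\le\theta .\tag{13}$$

To see that this is possible, let $\beta_i$ be one third of the total weight of the occurrences of $U_i$ in $\Gamma$, so that $\sum\beta_i=1$. By the prime number theorem, we can make $d$ arbitrarily large and each $|\Omega_i|/d$ arbitrarily close to $\beta_i$. Then $t_j=\lfloor(1-\theta/2)w_jd/3\rfloor$ works. A suitable choice can therefore be found by search.

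Let $\Pi$ be the permutation matrix whose $(\omega,\omega')$ entry is 1 when $\omega'$ follows $\omega$ cyclically in a triple, and which fixes unused points. Let $D$ be diagonal, with entry $\sigma_j$ on the triples of type $j$ and zero elsewhere. If $X$ is block diagonal with block $U_i$ at each point of $\Omega_i$, and the $U_i$ are contractions, then (13) gives

$$|\tau(D(X\Pi)^3)-\Gamma(U)|\le\theta .\tag{14}$$

Let $R_1,\dots,R_6$ be the permutation matrices of the generators acting on $\Omega$. For symmetric contractions $X$ of order $dN$, consider

$$\tau(D(X\Pi)^3)-\Lambda\Delta^2,\qquad\Delta^2=\sum_s\|X-R_sXR_s^T\|_2^2 .\tag{15}$$

If $\mathcal M$ halts, the matrix in (14) formed from the reflections of Lemma 5 has $\Delta=0$. So the supremum of (15) is at least $0.499$.

Suppose that $\mathcal M$ does not halt. The average $\bar X$ of $X$ under conjugation by the finite group generated by the $R_s$ is a symmetric contraction, and $\|X-\bar X\|_2\le K_0\Delta$. The action on each $\Omega_i$ is doubly transitive. By the Chinese remainder theorem, the action on $\Omega_i\times\Omega_{i'}$ is transitive for $i\ne i'$. Therefore $\bar X=X'+X''$, where $X'$ is block diagonal with a constant block $U_i$ along $\Omega_i$, and the blocks of $X''$ are constant on each $\Omega_i\times\Omega_{i'}$.

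The matrix $X''$ annihilates every vector whose components sum to zero over each $\Omega_i$. Testing $\bar X$ on such vectors shows that the $U_i$ are symmetric contractions. Hence $\|X''\|\le2$. Since $X''$ has rank at most $qN$, (13) gives $\|X''\|_2\le2\theta$. By (14) and Lemma 5, the quantity (15) is at most

$$15/32+7\theta+3K_0\Delta-\Lambda\Delta^2 .$$

By (4), this is at most $0.48$ for a suitable absolute integer $\Lambda$.

Substitute $(X_1+X_1^T)/2$ for $X$ in (15), and divide by an absolute constant to normalize the coefficients. We obtain a trace problem of size 8. Its value is at least $v_1$ if $\mathcal M$ halts and at most $v_0$ otherwise, where $v_0<v_1$ are absolute rational constants.

Apply Theorem 3 with $\varepsilon=(v_1-v_0)/12$, and put $c=\varepsilon/a$. This constant depends only on $\rho$. An approximation to $E$ within $cn$ determines $v$ within $5\varepsilon$, and so decides whether $\mathcal M$ halts. No algorithm can do this. ∎

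## 5. The Case of Fixed Dimension

To prove Theorem 2(b), we need trace problems of fixed size and of order $d=1$. We store the form $\Gamma$ in the digits of one rational coefficient and use a fixed list of matrix equations to read and evaluate it. A related encoding of the input in numerical parameters was used by Fu, Miller and Slofstra [17] for an exact membership problem. Here we must also control approximation errors.

*Proof of Theorem 2(b):* Let $U$ be a symmetric contraction, $V$ a contraction and $F$ a projection. The matrices

$$U_i=F(V^T)^iUV^iF,\qquad 0\le i<q,$$

are symmetric contractions on the range of $F$. Consider the polynomial

$$\sum_jw_j\sigma_jU_{a_j}U_{b_j}U_{c_j}-\tfrac{15}{32}F .\tag{16}$$

If $\mathcal M$ does not halt, its trace is never positive, by Lemma 5. If $\mathcal M$ halts, let $U$ be the direct sum of the $q$ reflections of Lemma 5. Let $V$ shift the summands cyclically, and let $F$ project on summand $0$. Then $\tau$ of (16) equals $1/(32q)$.

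After clearing denominators, a computable positive multiple of (16) has the form

$$\Theta_0=\frac1J\sum_{l=1}^J\pm\,\omega_l ,$$

where each $\omega_l$ is a nonempty word in

$$G_1=U,\qquad G_2=V,\qquad G_3=V^T,\qquad G_4=F .$$

Thus $\tau(\Theta_0)\le0$ always holds if $\mathcal M$ does not halt. If it halts, $\tau(\Theta_0)$ attains a rational $\gamma>0$ that can be computed in advance.

Write a string $i_0,\dots,i_{p-1}$ as follows. Begin with the symbol 5. For each $l$, write the indices of the letters of $\omega_l$, followed by 5 if its sign is positive and by 6 if it is negative. End with 7. Extend the string periodically, and define the periodic sequence of rationals $\xi_j\in(0,1)$ by

$$100\,\xi_j=10\,i_j+\xi_{j+1}.$$

Define polynomials $y_j,z_j$ in the $G_i$ by $y_{p-1}=z_{p-1}=0$ and

$$\begin{aligned}y_j&=G_{i_j}y_{j+1},& z_j&=z_{j+1}&&\text{if }i_j\le4,\\ y_j&=(-1)^{i_j-5}I,& z_j&=z_{j+1}+y_{j+1}/J&&\text{if }i_j=5\text{ or }6 .\end{aligned}\tag{17}$$

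Then $z_0=\Theta_0$, and all the $y_j,z_j$ are contractions whenever the $G_i$ are.

Now consider fifteen unknown contractions $U,V,F,P,X,R,Y,Z,D_1,\dots,D_7$ and the following relations:

$$U=U^T,\qquad F=F^T=F^2,\qquad P=P^T=P^2,\qquad RR^T=R^TR=I,$$

$$\sum_iD_i=I,\qquad D_iD_l=\delta_{il}D_i,\qquad D_iX=XD_i,$$

$$G_iR^T=R^TG_i,\qquad G_iP=PG_i\qquad(1\le i\le4),$$

$$XP=\xi_0P,\qquad100X=10\sum_iiD_i+R^TXR,\tag{18}$$

$$\begin{aligned}Y&=\sum_{i\le4}G_iR^TYRD_i+D_5-D_6,\\ Z&=J^{-1}R^TYR(D_5+D_6)+R^TZR(I-D_7).\end{aligned}\tag{19}$$

The machine enters only through the numbers $\xi_0$ and $J$. Let $\Delta^2$ be the sum, over these equations, of the squared $\|\cdot\|_2$ distance between the two sides. We maximize

$$\tau(ZP)-\Lambda\Delta^2 .\tag{20}$$

Suppose that $\mathcal M$ halts. Take $p$ copies of a space on which $\tau(\Theta_0)=\gamma$, with $U,V,F$ acting alike on each. Let $R$ carry copy $j$ to copy $j+1$ cyclically, and let $P$ project on copy $0$. On copy $j$, let

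$$X=\xi_jI,\qquad D_i=\delta_{i,i_j}I,\qquad Y=y_j,\qquad Z=z_j .$$

All the relations hold, and (20) equals $\gamma/p$.

Suppose that $\mathcal M$ does not halt, and take arbitrary contractions. Write $M\approx M'$ if $\|M-M'\|_2\le K\Delta$, where now $K$ is computable from $\mathcal M$ and is independent of $\Lambda$ and of the order of the matrices. Each relation holds in this sense, and continues to hold after multiplication by contractions.

Put $P_j=R^jP$. We claim that for $0\le j<p$,

$$XP_j\approx\xi_jP_j,\qquad D_iP_j\approx\delta_{i,i_j}P_j .\tag{21}$$

The first statement holds for $j=0$. Assume it for $j$, and multiply the second equation of (18) on the right by $D_iP_j$. This gives

$$(100\xi_j-10i)\,D_iP_j\approx R^TXR\,D_iP_j .$$

If $i\ne i_j$, the scalar on the left has absolute value at least 9, whereas $\|R^TXR\|\le1$. Hence $D_iP_j\approx0$. The second statement of (21) now follows from $\sum D_i\approx I$. Multiplying the same equation by $P_j$ then gives $R^TXRP_j\approx\xi_{j+1}P_j$, so $XP_{j+1}\approx\xi_{j+1}P_{j+1}$. This proves (21).

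Next multiply (19) on the right by $P_j$ and on the left by $(R^T)^j$. By (21) and the commutation relations, the matrices $(R^T)^jYP_j$ and $(R^T)^jZP_j$ satisfy, up to $\approx$, the recursion (17) multiplied on the right by $P$. Both are $\approx0$ at $j=p-1$. Descending induction yields

$$ZP\approx\Theta_0(U,V,F)\,P .$$

Every real $\lambda$ is within $2|\lambda-\lambda^2|$ of $\{0,1\}$. Rounding the eigenvalues of $(P+P^T)/2$ therefore gives a projection $P'\approx P$. The same procedure gives a projection $F'\approx P'FP'$. Put

$$U'=P'(U+U^T)P'/2,\qquad V'=P'VP' .$$

Since $P$ commutes with each $G_i$ up to $\approx$, and $\Theta_0$ has no constant term,

$$\Theta_0(U,V,F)\,P\approx\Theta_0(U',V',F').$$

The right side has nonpositive trace. Thus $\tau(ZP)\le K\Delta$. By (4), we can compute an integer $\Lambda$ for which (20) is at most $\gamma/(2p)$ whenever $\mathcal M$ does not halt.

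After division by a computable number, (20) is a trace problem of size 15 and order 1. Its values in the halting and nonhalting cases are separated by two distinct computable rationals. Theorem 3 represents it, to any accuracy, by instances of the single dimension $n_0=r(15,\rho)$. An algorithm approximating $E$ in that dimension would therefore decide whether $\mathcal M$ halts. ∎

## 6. Concluding Remarks

Theorem 2 extends to every $m>3$ if the restriction on eigenvalues is relaxed. Adjoin populations with mean zero and covariance matrices $2^iI$, $4\le i\le m$. By (2), each new pair has $C_{ij}(B,1/2)\ge kN\phi_{1/2}(2)$ for every $B$. The exponent is thus unchanged when $\delta$ is small.

The obstruction does not come from the nondifferentiability examined in [1]. Distinct a priori probabilities make $g$ differentiable, but they leave $E$ unchanged. Moreover, if the populations are distinct, Theorem 1 gives $E>0$, while an identity $\alpha_ip_i(y,B)\equiv\alpha_jp_j(y,B)$ with $i\ne j$ forces $g(B)\ge\alpha_i$. So the distinctness of the transformed densities at a minimum, conjectured in [1], holds for all sufficiently large samples.

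The difficulty lies in the number of observations that must be combined. Applying one matrix to successive groups of $\ell$ observations gives at best the exponent $c_\ell/\ell$. This is a computable maximum over a compact set, and $\sup_\ell c_\ell/\ell=E$. Thus $E$ can be approached from below, but Theorem 2 shows that there is no computable stopping rule.

**Corollary:** Let $c$ be as in Theorem 2, and let $f$ be any computable function from the positive integers to themselves. There is an instance, of some dimension $n$, for which $c_\ell/\ell<(1-c/2)E$ for every $\ell\le f(n)$.

*Proof:* Otherwise, computing $\max_{\ell\le f(n)}c_\ell/\ell$ within $cn/2$ would always give $E$ within $cn$, contrary to Theorem 2(a). ∎

In dimension $n_0$ we have shown that $E$ is not a computable function of the covariance matrices. Our argument does not decide whether it takes a noncomputable value at a single rational point.

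**Conjecture:** There are three normal populations with zero means and rational covariance matrices, and an integer $k$, for which $E$ is not a computable real number.
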